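# Net Diversity: Recovering Individual World Latents with Identical Footprints and Cancelling Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint-embedding predictive architecture (JEPA) can learn a Gaussian latent state up to a rotation. Zheng, Klindt, Balestriero and Schölkopf remove this rotation under two assumptions: no two latents affect the same observed variables, and the derivatives of an observed variable never cancel. We replace both by one weaker condition, *Net Diversity*. Two latents must be told apart more often than the less frequently cancelling of the two cancels, and derivatives of any order may be used to tell them apart. Under this condition every latent is identified up to sign and relabeling. All footprints may coincide, and no-cancellation may fail for every observed variable. The strict inequality cannot be relaxed, and in the absence of cancellation the condition is necessary as well as sufficient. For fixed derivative order, a randomized polynomial-time algorithm finds the rotation all the way to this threshold. It can be run on ordinary JEPA pairs, has error of order $n^{-1/2}$, needs no smoothness of the observation map, and tolerates an imperfect encoder.

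## 1 Introduction

A controller that should move one object needs a variable that describes that object alone. A world model can predict perfectly without having such a variable, since rotating its state loses no information. This is the situation of LeJEPA in a Gaussian world, where the optimal encoders are exactly the rotations of the true state (Klindt et al., 2026).

Zheng et al. (2026) showed that the observations can fix the rotation. Their criterion, DSReg, selects the basis in which the Jacobian of the observation map has the smallest support. The guarantee has three limits. It excludes any two latents that affect the same observed variables, such as two global lighting factors. It excludes any world in which even one observed variable sees two latents only through their sum. It also concerns global minimizers of a discontinuous count, and comes with no algorithm that provably finds one. This leads to our question:

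*How much overlap and cancellation can the efficient recovery of individual latents withstand?*

Other recent work on JEPAs draws on additional information, such as distinct timescales (Wang and Gao, 2026) or correspondences between observations (Hua et al., 2026). We keep the isotropic dynamics and the data of Zheng et al.

**Contributions.** We prove component-wise identifiability under one inequality that is strictly weaker than the two earlier assumptions, and give a polynomial-time algorithm under the same inequality (Theorem 2). The threshold is sharp (Proposition 1). The original support count also tolerates some cancellation, but in the worst case only about half as much (Proposition 2). Finally, we prove a finite-sample guarantee that starts from the alignment loss and the data (Theorem 3).

## 2 Preliminaries

The latent state is $z\sim\mathcal N(0,I_d)$ with $d\ge2$, and the observation is $x=g(z)\in\mathbb R^p$. Its successor is $x^+=g(z^+)$, where $z^+=\rho z+\sqrt{1-\rho^2}\,\eta$, $\rho\in(0,1)$, and $\eta$ is an independent standard Gaussian vector. An encoder $f_\theta$ gives the representation $h=f_\theta\circ g$. We write $P_V$ for the orthogonal projector onto a subspace $V$, and $E_{ij}=e_ie_j^\top$. Unmarked matrix norms are operator norms.

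**Linear identifiability.** Klindt et al. (2026) prove that if $h(z)\sim\mathcal N(0,I_d)$, then
$$\mathcal L_{\rm align}(h)=\mathbb E\|h(z^+)-h(z)\|^2\ge2(1-\rho)d,$$
with equality exactly when $h(z)=Qz$ almost surely for some $Q\in O(d)$.

**Definition 1 (Recovery).** Given $h(z)=Qz$, a matrix $R\in O(d)$ *recovers the individual latents* if $RQ$ is a signed permutation.

**Identifiability from supports.** Let $\mathcal S_i=\{r:\partial_ig_r\ne0\}$, where functions are compared almost everywhere. *Structural Diversity* requires these footprints to be distinct. *Functional no-cancellation* requires the nonzero partial derivatives of each $g_r$ to be linearly independent. The *support count* of $R$ is the number of entries of $\partial x/\partial(Rh)$ that are nonzero as functions.

**Theorem 1 (Zheng et al., 2026, Theorem 2).** *If $h(z)=Qz$ and both assumptions hold, every minimizer of the support count over $O(d)$ recovers the individual latents.*

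## 3 Identifiability from Net Diversity

Section 3.1 makes cancellation a property of a single latent. Section 3.2 states the main theorem and its boundary, and Section 3.3 gives the estimator. All proofs are in Appendix A.

### 3.1 From supports to relations

**Probes.** A *probe* $t$ consists of a fixed, possibly vector-valued feature $\phi_t(x)$ and an order $k_t\ge1$. The feature may be a pixel or a patch, for example. We fix $T$ probes and put $g_t=\phi_t\circ g$ and $k=\max_tk_t$. The *standard probes* are the $p$ observed variables at order one.

Derivatives of the locally integrable functions $g_t$ are taken in the sense of distributions. At order one, Theorem 2 and both propositions also hold for almost-everywhere derivatives, the convention of Zheng et al., because their proofs use only the chain rule.

Let $\mathcal H_m$ be the space of homogeneous polynomials of degree $m$ in $y_1,\dots,y_d$. The *relations* of probe $t$ form the subspace
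$$K_t=\{q\in\mathcal H_{k_t}:q(\partial)g_t=0\}.$$

**Definition 2 (Cancellation and separation).** Latent $i$ is *faithful* in $t$ if, whenever a relation is split into parts according to the degree in $y_i$, each part is again a relation. Otherwise $i$ *cancels* in $t$. Its *footprint* in $t$ is the set of multi-indices
$$\mathcal S_i^t=\{\beta:|\beta|=k_t-1,\ \partial^\beta\partial_ig_t\ne0\}.$$
Probe $t$ *separates* $i$ and $j$ if both are faithful in $t$ and $\mathcal S_i^t\ne\mathcal S_j^t$.

At order one, $i$ cancels exactly when $\partial_ig_t$ is nonzero and lies in the span of the other partial derivatives. The footprint then records whether $z_i$ affects the feature. At order two, it records which latents $z_i$ interacts with.

**Cancellation belongs to a direction.** For $X\in\mathbb R^{d\times d}$, let $L_X=\sum_{i,j}X_{ij}\,y_i\,\partial/\partial y_j$, and define
$$\mathfrak g_t=\{X:L_XK_t\subseteq K_t\text{ and }L_{X^\top}K_t\subseteq K_t\}.$$

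**Lemma 1 (Faithful directions).** *Apply Definition 2 in any orthonormal coordinate system that has $u^\top z$ as a coordinate. That coordinate is faithful in $t$ if and only if $uu^\top\in\mathfrak g_t$.*

For a unit vector $r$, we may therefore define $c(r)$ as the number of probes in which the candidate latent $r^\top h$ cancels. It is determined by the law of $(x,h)$, since $\phi_t(x)$ is a function of $h=Qz$. A *least-cancellation rotation* is a matrix whose rows are chosen one at a time, each minimizing $c$ among the unit vectors orthogonal to the earlier rows.

### 3.2 Net Diversity

Let $b_i$ be the number of probes in which latent $i$ cancels. Let $\Delta_{ij}$ be the number of probes that separate $i$ and $j$.

**Assumption 1 (Net Diversity).** For all $i\ne j$,
$$\Delta_{ij}>\min(b_i,b_j).$$

**Theorem 2 (Component-wise identifiability).** *Let $h(z)=Qz$ with $Q\in O(d)$, and assume Net Diversity.*

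1. *Every least-cancellation rotation recovers the individual latents.*
2. *Given the relation spaces in the coordinates of $h$, Algorithm 1 with $\delta=0$ recovers the individual latents with probability at least $9/10$, in time polynomial in $T$ and $d^k$.*

Time counts real arithmetic operations, random draws and symmetric eigendecompositions. The algorithm is not told the footprints, the numbers $b_i$, or where the cancellations occur.

**Strictly weaker than the earlier assumptions.** For the standard probes, Functional no-cancellation says that every $b_i$ is zero. Structural Diversity then says that every $\Delta_{ij}$ is positive. Thus every world covered by Theorem 1 is covered by Theorem 2. The following injective maps show that the converse fails.

*Identical footprints.* Let $d\ge4$, let $A$ be invertible with no zero entry, and set
$$x=(Az,\psi(z)),\qquad\psi(z)=\sum_{i\bmod d}z_i^3z_{i+1}^3.$$
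Every latent affects every observed variable, and both earlier assumptions fail. Now probe each observed variable at order two. The linear variables have no nonzero second derivatives, and those of $\psi$ share no monomial. Hence $b_i=0$. In $\psi$, latent $i$ interacts with $\{i-1,i,i+1\}$. These sets are distinct, so Net Diversity holds. One scalar feature separates all $d$ latents.

*Cancellation in every observed variable.* With indices modulo $d\ge23$, set
$$x_r=2z_r+z_{r+1}+\tfrac14(\sin z_{r+4}+\sin z_{r+9}+\sin z_{r+11}).$$
Every row violates Functional no-cancellation, but $b_i=2$ for the standard probes. The differences of $\{0,1,4,9,11\}$ are distinct modulo $d$, so two latents share at most one row. Each latent enters three rows through a sine. Hence $\Delta_{ij}\ge4$.

**Proposition 1 (The threshold is sharp).**

1. *Suppose no latent cancels and $\Delta_{ij}=0$. For every rotation $O$ of the $(i,j)$ plane, the worlds $g$ and $g\circ O^\top$ have the same relation spaces and the same law of $(x,x^+)$.*
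2. *For every $b\ge1$, there are two injective worlds with the same law of $(x,x^+)$ whose latents do not agree up to signed permutation. For the standard probes, both have $\Delta_{12}=b_1=b_2=b$ and satisfy Net Diversity for all other pairs.*

Without cancellation, Net Diversity is therefore necessary even if the footprints are known. With cancellation, no method can replace $>$ by $\ge$.

The next result strengthens Theorem 1 for its own criterion, and shows why Theorem 2 needs a different one.

**Proposition 2 (Tolerance of the support count).** *Use the standard probes, and let $h(z)=Qz$. If $\Delta_{ij}>b_i+b_j$ for all $i\ne j$, every minimizer of the support count recovers the individual latents. For each $b\ge2$, there is a world with all $b_i=b$ and all $\Delta_{ij}=2b-2$ in which no minimizer does.*

> **Insight.** A true latent cancels in $b_i$ probes. A mixture of two latents cancels in every probe that separates them. Cancellation can therefore serve as the objective, and need not be assumed away.

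### 3.3 The estimator

Minimizing $c$ appears to require a search over the sets of probes to discard. Random ordering avoids this search. With probability at least $1/d$, the next latent is separated from all remaining ones before the first probe in which it cancels.

**Algorithm 1.** The inputs are a tolerance $\delta\in[0,1]$ and the orthogonal projectors $\mathcal P_t$ of $\mathbb R^{d\times d}$ onto $\mathfrak g_t$, exact or estimated, in the coordinates of $h$. Put
$$s=\frac1{40Td^2},\qquad\sigma=\frac{\delta}{500d^2},\qquad\tau=\frac1{22d}.$$

1. *Cells.* Draw a standard Gaussian $d\times d$ matrix $Y$. For each $t$, let $A_t$ be the symmetric matrix with
$$v^\top A_tv=\sum_{l,m}Y_{lm}\langle ve_l^\top,\mathcal P_t(ve_m^\top)\rangle.$$
Cut its sorted spectrum at every gap of size at least $s/2$. The resulting spectral subspaces are the *cells* of $t$.
2. Repeat the following $d$ times, with $V$ the span of the vectors accepted so far.
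   - *Candidates.* Draw $\lceil d\ln(40d)\rceil$ independent uniform orders of the probes. A *word* chooses one cell $C$ for each probe in an initial segment, possibly empty, of an order. Its matrix is $H=\tau^2P_V+\sum_C(I-P_C)$. The word is *alive* if $\lambda_{\min}(H)\le2\sigma^2$. List the alive words by extending them one probe at a time. Take a unit bottom eigenvector of each $H$ as a candidate.
   - *Selection.* Let $G=I-(1-\tau)P_V$. The *score* of $v$ is the number of probes for which no cell contains a vector $w$ with $\|G(v-w)\|\le10\sigma$. Accept a candidate of least score.
3. Stack the accepted vectors as rows. Return an orthogonal matrix nearest to the result in Frobenius norm.

**Relations from pairs.** The inputs can be estimated without differentiating the data. Give $\mathcal H_m$ the inner product in which the monomials $y^\alpha/\sqrt{\alpha!}$ are orthonormal. Let $\Phi$ be the Gaussian density of $(z,z^+)$. For $|\alpha|=|\beta|=k_t$, define
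$$M_t(z,z^+)_{\alpha\beta}=\frac{\partial_z^\alpha\partial_{z^+}^\beta\Phi}{\sqrt{\alpha!\beta!}\;\Phi},\qquad\Gamma_t=\mathbb E\big[\langle\phi_t(x),\phi_t(x^+)\rangle M_t(z,z^+)\big].$$
Lemma 8 shows that $\Gamma_t$ is positive semidefinite with kernel exactly $K_t$. With $\Pi_t=P_{K_t}$, the space $\mathfrak g_t$ is the kernel of the commutator map $X\mapsto[L_X,\Pi_t]$.

Let $\lambda\in(0,1]$ be a lower bound on the nonzero eigenvalues of all $\Gamma_t$. Let $\omega\in(0,1]$ be a lower bound on the nonzero singular values of the commutator maps, for Frobenius norms. Probes of order one and probes without cancellation allow $\omega=1$ (Appendix A.1).

From $n$ independent pairs, form the sample mean $\widehat\Gamma_t$, with $(h(z),h(z^+))$ as the arguments of $M_t$. Let $\widehat\Pi_t$ project onto its right singular vectors with singular value below $\lambda/2$. Obtain $\widehat{\mathcal P}_t$ in the same way from $X\mapsto[L_X,\widehat\Pi_t]$, with threshold $\omega/2$.

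**Theorem 3 (Finite samples and imperfect encoders).** *Assume Net Diversity and $\mathbb E\|g_t(z)\|^8\le1$ for all $t$, and let $\rho,\lambda,\omega$ be given. Let $h$ be a fixed measurable representation with $h(z)\sim\mathcal N(0,I_d)$ and $\mathcal L_{\rm align}(h)\le2(1-\rho)d+\zeta$. There is $c_0=c_0(k,\rho)>0$ with the following property. If $\delta\in(0,1]$ and*
$$\sqrt\zeta+\frac1{\sqrt n}\le\frac{c_0\,\lambda\,\omega\,\delta}{T^2d^{k+6}},$$
*then, with probability at least $9/10$, Algorithm 1 applied to the $\widehat{\mathcal P}_t$ returns $\widehat R$ such that*
$$\big(\mathbb E_z\|\widehat Rh(z)-Pz\|^2\big)^{1/2}\le2\delta$$
*for some signed permutation $P$. The time is polynomial in $n$, $T$ and $d^k$.*

When $h(z)=Qz$, the left side is $\|\widehat RQ-P\|_F$. The stability theorem of Zheng et al. assumes an exactly linear encoder and uniformly accurate Jacobians. Theorem 3 needs neither.

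## 4 Discussion

Neither distinct Jacobian footprints nor no-cancellation is needed to recover individual latents. It suffices that separations outnumber cancellations, and the worst-case threshold for identifiability is attained in polynomial time.

Several limits remain. The probes are chosen in advance, and adding a probe can add cancellations. When cancellations occur, Net Diversity is sharp as a threshold but need not be necessary for a particular world. The exponents in Theorem 3 are not optimized, and $\lambda$ can be small for rapidly oscillating features. We retain the Gaussian premise and report no experiments.

## A Proofs

### A.1 Relations under rotation

Direct computation gives $[L_X,L_{X'}]=L_{[X,X']}$ and $L_X^*=L_{X^\top}$. Thus $\mathfrak g_t$ is a linear space closed under commutators and transposition, and it equals $\{X:[L_X,\Pi_t]=0\}$. Up to a scaling of the norm, $\mathcal H_m$ is the space of symmetric $m$-tensors, on which $L_X$ acts as a sum of $m$ copies of $X$. Hence $\|L_X\|\le m\|X\|_F$.

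At order one, $L_X$ is $X$, and the commutator with a projector has singular values in $\{0,1\}$. If no latent cancels in $t$, then $K_t$ is spanned by monomials. In the monomial basis the matrices $[L_{E_{ij}},\Pi_t]$ then have disjoint supports, and their nonzero entries have modulus at least one. Both cases allow $\omega=1$.

**Proof of Lemma 1.** The operator $L_{E_{ii}}$ multiplies a monomial by its degree in $y_i$. A subspace is invariant under a diagonalizable operator exactly when it splits along the eigenspaces. So $i$ is faithful exactly when $E_{ii}\in\mathfrak g_t$.

For $O\in O(d)$, put $(C_Oq)(y)=q(O^\top y)$. By the chain rule, the relation space in the coordinates $Oz$ is $C_OK_t$. Moreover, $C_OL_XC_O^{-1}=L_{OXO^\top}$, since both sides are derivations and agree on linear forms. Hence $\mathfrak g_t$ becomes $O\mathfrak g_tO^\top$. This space contains $E_{jj}$ exactly when $uu^\top\in\mathfrak g_t$ for $u=O^\top e_j$. ∎

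For a latent $i$ that is faithful in $t$, define its *block* as $B_t(i)=\{Xe_i:X\in\mathfrak g_t\}$. It contains $e_i$.

**Lemma 2 (Blocks).** *Let $B=B_t(i)$. Every $X\in\mathfrak g_t$ preserves $B$ and $B^\perp$, and $P_BZP_B\in\mathfrak g_t$ for every matrix $Z$.*

*Proof.* Write $E=E_{ii}$. For $X\in\mathfrak g_t$,
$$XE=\tfrac12\big([X,E]+[[X,E],E]\big)+X_{ii}E\in\mathfrak g_t.$$
Thus $ve_i^\top$ and $e_iv^\top$ lie in $\mathfrak g_t$ for every $v\in B$. For $v,w\in B\cap e_i^\perp$, we also have
$$vw^\top=[ve_i^\top,e_iw^\top]+\langle v,w\rangle E\in\mathfrak g_t.$$
These matrices span all $P_BZP_B$.

For $v\in B$, the vector $[X,ve_i^\top]e_i=Xv-X_{ii}v$ lies in $B$. So $X$ preserves $B$. The same holds for $X^\top$, so $X$ preserves $B^\perp$. ∎

**Lemma 3 (Separation).** *If $t$ separates $i$ and $j$, then $B_t(i)\perp B_t(j)$, and every $u$ with $uu^\top\in\mathfrak g_t$ has $u_iu_j=0$.*

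*Proof.* Suppose $e_j\not\perp B_t(i)$. Since $E_{jj}$ preserves $B_t(i)$, we get $e_j\in B_t(i)$. Lemma 2 then gives $E_{ij},E_{ji}\in\mathfrak g_t$. Now
$$L_{E_{ij}}(y^\beta y_j)=(\beta_j+1)y^\beta y_i,$$
and the same holds with $i$ and $j$ exchanged. Hence $y^\beta y_i\in K_t$ if and only if $y^\beta y_j\in K_t$. The footprints agree, a contradiction.

So $e_j$ lies in the invariant subspace $B_t(i)^\perp$, and therefore so does $B_t(j)$. Finally, $u_iu=uu^\top e_i\in B_t(i)$ is orthogonal to $e_j$. ∎

### A.2 Identifiability under Net Diversity

**Proof of Theorem 2, part 1.** Represent each row $r$ of $R$ by $u=Q^\top r$. Suppose inductively that the rows chosen so far correspond to signed coordinate vectors, and let $J$ be the set of unused indices. The next $u$ is supported on $J$.

If $u_iu_j\ne0$ for distinct $i,j\in J$, Lemmas 1 and 3 give
$$c(Qu)\ge\Delta_{ij}>\min(b_i,b_j)=\min\{c(Qe_i),c(Qe_j)\}.$$
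Both $Qe_i$ and $Qe_j$ are admissible, so this contradicts minimality. Hence $u$ is a signed coordinate vector. ∎

**Proof of Proposition 1.** For every $O\in O(d)$, the pairs $(z,z^+)$ and $(Oz,Oz^+)$ have the same law. So $g$ and $g\circ O^\top$ generate the same observations, from latents related by $O$.

In part 1, each $K_t$ is spanned by monomials. Equality of the footprints and the display in Lemma 3 give $E_{ij},E_{ji}\in\mathfrak g_t$. For $O=\exp X$ with $X=\theta(E_{ij}-E_{ji})$, the operator $C_O=\exp L_X$ therefore preserves $K_t$.

In part 2, let $x$ consist of $b$ copies of $z_1$, $b$ copies of $(z_1+z_2)/\sqrt2$, and one copy of each $z_l$ with $l\ge3$. Then $\Delta_{12}=b_1=b_2=b$. For $l\ge3$ we have $b_l=0$ and $\Delta_{il}\ge1$. Replacing $(z_1,z_2)$ by $(z_1+z_2,z_1-z_2)/\sqrt2$ exchanges the forms of the first two groups, so it preserves all these counts. ∎

### A.3 Comparison with the support count

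The proof of Theorem 1 uses one perfect matching in the support of an orthogonal matrix. We need two disjoint ones.

**Lemma 4.** *If $W\in O(m)$ has no entry $\pm1$, one can select nonzero entries of $W$ so that every row and every column contains exactly two.*

*Proof.* By the max-flow min-cut theorem, it suffices to show that every submatrix $W_{A,B}$ has at least $2(|A|+|B|-m)$ nonzero entries.

The vectors supported on $B$ whose images are supported on $A$ form a space of dimension at least $|A|+|B|-m$. So the contraction $W_{A,B}$ has at least that many singular values equal to one.

Split the bipartite support graph of $W_{A,B}$ into connected components. Consider a component with $a$ rows, $a'$ columns and $\ell\ge1$ unit singular values. It has $\ell\le\min(a,a')$ and at least $a+a'-1$ edges. This is at least $2\ell$ unless $a=a'=\ell$. In that case the component is an orthogonal matrix, so it contains all nonzero entries of its rows of $W$. Each row has at least two, which again gives $2\ell$. Summing over components proves the claim. ∎

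**Proof of Proposition 2.** *Step 1: sufficiency.* Let $F_i\subseteq\mathcal S_i$ consist of the rows in which $i$ is faithful. A latent that does not affect a row is faithful there, so $|\mathcal S_i|=|F_i|+b_i$. Every row that separates $i$ and $j$ lies in $F_i\triangle F_j$. Thus
$$2|F_i\cup F_j|\ge|F_i|+|F_j|+\Delta_{ij}>|\mathcal S_i|+|\mathcal S_j|.$$
If $u_i\ne0$ and $r\in F_i$, the derivative of $g_r$ along $u$ is nonzero. So a candidate that mixes $i$ and $j$ has support larger than $(|\mathcal S_i|+|\mathcal S_j|)/2$.

Suppose $RQ$ is not a signed permutation. Delete the rows and columns of its entries $\pm1$, and apply Lemma 4 to the remaining orthogonal matrix. Each mixed candidate selects two latents, and each remaining latent is selected twice. The support count therefore exceeds $\sum_i|\mathcal S_i|$, its value in the true basis.

*Step 2: failure.* Take $d>b$. Let $x$ contain $b-1$ copies of $\sum_{l\ne i}z_l^3$ for each $i$, and $b$ copies of $\sum_lz_l$. Then $b_i=b$ and $\Delta_{ij}=2b-2$. The true basis has support count $(b-1)d^2+d$. An orthonormal basis containing $(1,\dots,1)/\sqrt d$ has count at most $(b-1)d^2+b$, which is smaller. ∎

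### A.4 Polynomial-time recovery

The algorithm commutes in distribution with orthogonal changes of coordinates, up to tie-breaking that plays no role below. We may therefore take $Q=I$. We begin with a standard bound of Davis–Kahan–Wedin type.

**Lemma 5.** *Let the nonzero singular values of a linear map $A$ be at least $a>0$, and let $\|\widehat A-A\|\le a/4$. Let $N$ project onto $\ker A$, and let $\widehat N$ project onto the right singular vectors of $\widehat A$ with singular value below $a/2$, including its kernel. Then $\|\widehat N-N\|\le2\|\widehat A-A\|/a$, in both the operator and the Frobenius norm.*

*Proof.* By Weyl's inequality the projectors have equal rank, and the other singular values of $\widehat A$ are at least $3a/4$. In either norm,
$$\tfrac{3a}4\|(I-\widehat N)N\|\le\|\widehat AN\|\le\|\widehat A-A\|.$$
Projectors of equal rank satisfy $\|\widehat N-N\|\le\sqrt2\|(I-\widehat N)N\|$. ∎

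Call the cells *$\varepsilon$-accurate* if, whenever $i$ is faithful in $t$, some cell $\widehat B_t(i)$ satisfies $\|P_{\widehat B_t(i)}-P_{B_t(i)}\|\le\varepsilon$.

**Lemma 6 (Cells).** *Let $0\le\varepsilon\le1/4$ and $\|\widehat{\mathcal P}_t-\mathcal P_t\|\le\varepsilon/(3200Td^4)$ for all $t$. Then the cells are $\varepsilon$-accurate with probability at least $38/40$.*

*Proof.* Let $A_t$ and $\widehat A_t$ be the matrices built from $\mathcal P_t$ and $\widehat{\mathcal P}_t$. Fix $B=B_t(i)$. By Lemma 2, $\mathfrak g_t$ is the orthogonal sum of all matrices on $B$ and a space of matrices on $B^\perp$. Consequently
$$A_t=aP_B+A',\qquad a=\operatorname{tr}(P_BY),$$
where $A'$ acts on $B^\perp$ and depends on $Y$ only through $P_{B^\perp}YP_{B^\perp}$.

The variable $a\sim\mathcal N(0,\dim B)$ is independent of $A'$. It lies within $s$ of the spectrum of $A'|_{B^\perp}$ with probability at most $ds$. A union bound over $(t,i)$ gives failure probability at most $1/40$. By Markov's inequality, $\sum|Y_{lm}|\le40d^2$ except with probability $1/40$.

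Outside these events, $\|\widehat A_t-A_t\|\le\varepsilon s/2\le s/8$. Exactly $\dim B$ eigenvalues of $\widehat A_t$ lie within $s/8$ of $a$, and the others are at least $7s/8$ away. The former make up one cell. Apply Lemma 5 to $A_t-aI$ with gap $s$. ∎

**Lemma 7 (Decoding).** *Assume Net Diversity, and let the cells be $\varepsilon$-accurate with $\varepsilon=\sigma/\sqrt T$. With probability at least $39/40$, the output is within $\delta$ of a signed permutation in Frobenius norm. Steps 2 and 3 take time polynomial in $T$ and $d$.*

*Proof.* Put $\gamma=\sigma/\tau=22d\sigma$. The choice of constants gives $\gamma\le\tau$.

*Step 1: few words are alive.* Every prefix of an alive word is alive. Two distinct alive words of the same length, in the same order, choose orthogonal cells at some probe. Their candidates lie within $\sqrt2\sigma$ of these cells, so their inner product has modulus at most $2\sqrt2\sigma<1/d$. The Gram matrix of $d+1$ such vectors would be strictly diagonally dominant, which is impossible in $\mathbb R^d$. Hence at most $d$ words of each length are alive in each order. Scores are computed by least squares, so the time bound follows.

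*Step 2: the induction hypothesis.* Suppose the accepted vectors $v^1,\dots,v^m$ have distinct indices $i_1,\dots,i_m$ such that

- $v^l$ is within $4\gamma$ of $\pm e_{i_l}$, and
- $|v^l_j|\le22\sigma$ for all $j\notin\{i_1,\dots,i_l\}$.

Let $J$ be the set of unused indices. The matrix with columns $v^l$ has smallest singular value at least $1-4\sqrt d\gamma\ge1/2$. Its rows in $J$ have Frobenius norm at most $22\sigma\sqrt{m(d-m)}\le\gamma/2$. Thus $P_V$ is within $\gamma$ of the coordinate projector onto $J^c$. Since $\gamma\le\tau$, every vector $\xi$ satisfies
$$\tau\|\xi\|\le\|G\xi\|\le\|\xi\|,\qquad\|\xi_J\|\le2\|G\xi\|,\qquad\|G\xi\|\le\|\xi_J\|+2\tau\|\xi\|.\tag{1}$$
Every candidate $v$ has $\|P_Vv\|\le\sqrt2\gamma$, and hence
$$\|v_{J^c}\|\le2.5\gamma.\tag{2}$$

*Step 3: a random order is good with probability at least $1/d$.* Let $i\in J$ minimize $b_i$ over $J$, and write $b=b_i$. Call an order *good* if the probes that precede all those in which $i$ cancels together separate $i$ from every other $j\in J$. By Net Diversity, each such $j$ has more than $b$ separating probes, and $i$ cancels in none of them. If $b=0$, every order is good.

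Otherwise, generate the order from independent uniform times in $[0,1]$. Let $\theta$ be the first time of a probe in which $i$ cancels. Then $U=1-(1-\theta)^b$ is uniform on $[0,1]$. Given $\theta$, the other probes precede it independently, each with probability $\theta$. For each $j$, the event that some separating probe precedes $\theta$ is increasing and has probability at least $U$.

Increasing events of independent Bernoulli variables are positively correlated (Harris, 1960). The order is therefore good with probability at least
$$\mathbb E\,U^{d-1}=1/d.$$
So a good order is drawn in this round except with probability $1/(40d)$.

*Step 4: a good order yields a score of at most $b$.* Along the initial segment just described, choose the cells $\widehat B_t(i)$. This word is alive, since
$$e_i^\top He_i\le\tau^2\gamma^2+T\varepsilon^2=2\sigma^2.$$
Let $v$ be its candidate, and put $\xi=v-v_ie_i$. By Lemma 3, each $e_j$ with $j\in J\setminus\{i\}$ is orthogonal to some $B_t(i)$ in the segment. Summing over the segment gives
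$$\|\xi_J\|^2\le\sum_t\|(I-P_{B_t(i)})v\|^2\le(\sqrt2\sigma+\sqrt T\varepsilon)^2\le(2.5\sigma)^2.$$
By (2), $\|\xi\|\le3\gamma$, so (1) gives $\|G\xi\|\le8.5\sigma$. In every probe where $i$ is faithful, $v_ie_i$ lies within $\varepsilon\le\sigma$ of a cell. None of these probes contributes to the score of $v$.

*Step 5: a low score excludes mixing.* Suppose a candidate $v$ has $|v_j|,|v_l|>22\sigma$ for distinct $j,l\in J$, and let $t$ separate them. The cells $\widehat B_t(j)$ and $\widehat B_t(l)$ are distinct, because the true blocks are orthogonal and $2\varepsilon<1$.

Suppose some $w$ in a cell of $t$ has $\|G(v-w)\|\le10\sigma$. By (1), $\|w\|\le1+10\gamma\le2$ and $\|(v-w)_J\|\le20\sigma$. The vector $w$ is orthogonal to one of the two cells, say $\widehat B_t(j)$. Then $|w_j|\le\varepsilon\|w\|\le2\sigma$, so $|v_j|\le22\sigma$, a contradiction. The score of $v$ is therefore at least $\Delta_{jl}>\min(b_j,b_l)\ge b$.

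*Step 6: close the induction.* By Steps 4 and 5, there is $i'\in J$ such that the accepted vector has $|v_j|\le22\sigma=\gamma/d$ for all $j\in J\setminus\{i'\}$. By (2), its part outside coordinate $i'$ has norm at most $\sqrt{7.25}\,\gamma$. Its distance from $\pm e_{i'}$ is at most $\sqrt2$ times this, and so at most $4\gamma$.

All $d$ rounds succeed except with probability $1/40$. The stacked matrix is then within $4\sqrt d\gamma$ of a signed permutation, and the output is within $8\sqrt d\gamma\le\delta$. ∎

**Proof of Theorem 2, part 2.** Compute each $\mathcal P_t$ from $K_t$ by linear algebra, and apply Lemmas 6 and 7 with $\varepsilon=\delta=0$. ∎

### A.5 Robustness to sampling and encoder error

**Lemma 8 (Pairs determine the relations).** *If $\mathbb E\|g_t(z)\|^8<\infty$, then $\Gamma_t$ is symmetric positive semidefinite and $\ker\Gamma_t=K_t$.*

*Proof.* Let $\nu$ be the density of $\mathcal N(0,(1-\rho)I)$, and let $w\sim\mathcal N(0,\rho I)$. Then $\Phi(z,z^+)=\mathbb E_w[\nu(z-w)\nu(z^+-w)]$. Each derivative of $\nu$ is a polynomial times $\nu$, so Hölder's inequality justifies Fubini's theorem. We obtain
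$$\langle q,\Gamma_tq'\rangle=\mathbb E_w\big\langle q(\partial)(g_t*\nu)(w),\,q'(\partial)(g_t*\nu)(w)\big\rangle.$$
Thus $\Gamma_t\succeq0$, and $q\in\ker\Gamma_t$ exactly when $q(\partial)(g_t*\nu)\equiv0$.

Consider the functions $F$ with $\int\|F(z)\|e^{a\|z\|}\nu(z)\,dz<\infty$ for every $a$. This class contains $g_t$ and is closed under convolution with test functions. Convolution with $\nu$ is injective on it, since $F*\nu$ is a positive factor times a rescaled Laplace transform of $F\nu$.

For a test function $\chi$, put $F_\chi=g_t*q(\partial)\chi$. Then $F_\chi*\nu=\big(q(\partial)(g_t*\nu)\big)*\chi$. Hence $q(\partial)(g_t*\nu)$ vanishes exactly when every $F_\chi$ does, that is, when $q\in K_t$. ∎

**Proof of Theorem 3.** Constants $C$ depend only on $k$ and $\rho$.

*Step 1: the encoder is nearly orthogonal.* We follow the Hermite argument of Klindt et al. (2026). Let $Az$ be the degree-one part of $h$. Its singular values $a_i$ are at most one. The transition multiplies degree $m$ by $\rho^m$, so
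$$\mathbb E\langle h(z),h(z^+)\rangle\le\rho\|A\|_F^2+\rho^2(d-\|A\|_F^2).$$
This gives $\zeta\ge2\rho(1-\rho)\sum_i(1-a_i^2)$. For an orthogonal polar factor $Q$ of $A$,
$$\kappa^2:=\mathbb E\|h(z)-Qz\|^2=2\sum_i(1-a_i)\le\frac{\zeta}{\rho(1-\rho)}.$$
Rotation invariance of $\Phi$ gives $M_t(Oz,Oz^+)=C_OM_t(z,z^+)C_O^{-1}$, with $C_O$ orthogonal. So we may again take $Q=I$.

*Step 2: the moments are accurate.* The density $\Phi$ is a product over coordinates. Each entry of $M_t$ is therefore a polynomial of degree at most $2k$ in at most $4k$ variables, with coefficients bounded by $C$.

Write $h^+=h(z^+)$. Every coordinate of $z,z^+,h,h^+$ is standard Gaussian. By Hölder's inequality, each entry of $\widehat\Gamma_t$ has variance at most $C/n$. By the mean value theorem,
$$|M_t(h,h^+)_{\alpha\beta}-M_t(z,z^+)_{\alpha\beta}|\le Z\big(\|h-z\|+\|h^+-z^+\|\big),\qquad\mathbb EZ^4\le C.$$
Hölder's inequality with exponents $8,8,4,2$ bounds the bias of each entry by $C\kappa$. There are at most $Td^{2k}$ entries in all. By Markov's inequality, with probability at least $39/40$,
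$$e:=\max_t\|\widehat\Gamma_t-\Gamma_t\|_F\le C\sqrt T\,d^k(\kappa+n^{-1/2}).$$

*Step 3: the projectors are accurate.* For sufficiently small $c_0$, Lemmas 5 and 8 give $\|\widehat\Pi_t-\Pi_t\|_F\le2e/\lambda$. The two commutator maps then differ by at most $4ke/\lambda$. A second use of Lemma 5 gives
$$\|\widehat{\mathcal P}_t-\mathcal P_t\|\le\frac{8ke}{\lambda\omega}\le\frac{Cc_0\delta}{T^{3/2}d^6}\le\frac{\sigma/\sqrt T}{3200Td^4}.$$

*Step 4: combine.* Lemmas 6 and 7 give $\|\widehat R-P\|_F\le\delta$ for some signed permutation $P$, with total failure probability at most $1/10$. For small $c_0$ we also have $\kappa\le\delta$. The triangle inequality completes the proof. ∎

## B Additional discussions

**Identifiability from structure.** The setting, and the use of footprints to resolve the JEPA rotation, are due to Zheng et al. (2026), building on Zheng, Ng and Zhang (2022) and Ng et al. (2023). The sparsity-gap condition of Matthes et al. (2025) permits cancellation, but assumes directly that the true factorization is the sparsest. Proposition 2 shows that Net Diversity can hold when the true basis does not minimize the support count.

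**Higher derivatives.** Vanishing cross-derivatives underlie the Hessian penalty (Peebles et al., 2020) and the theorems of Lachapelle et al. (2023), Brady et al. (2025) and Matthes et al. (2025). Those theorems use a decoder and handle nonlinear ambiguities, so ours does not subsume them. They require all cross-factor derivatives of some order to vanish, together with a rank condition. Under the orthogonal premise we need only sufficiently different interaction patterns. Ba et al. (2024) also seek rotations that make gradients and Hessians sparse. They prove uniqueness of the finest block decomposition and use nonconvex optimization inside the blocks. Our first example has a connected interaction graph.

**Tools.** Lie algebras of stabilizers have been used to find hidden coordinates by Kayal (2012) and by Kahle and Vill (2024). Splitting a space with a random matrix is standard in joint diagonalization (Maehara and Murota, 2011; He and Kressner, 2022). Here the probes need not share an eigenbasis, and each latent has its own exceptional probes. The random-order argument is in the spirit of the contraction algorithm of Karger (1993). The moment identity in Lemma 8 is Gaussian integration by parts, as in Price (1958). Correlated pairs were used to learn Boolean functions by Bshouty et al. (2005), and smoothed gradient outer products were used for subspace estimation by Yuan et al. (2023).
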